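\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Memory and feasibility updates]{The memory--query tradeoff for deterministic algorithms with adversarial feasibility updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study deterministic algorithms that keep $S$ bits between iterations and seek a point of a convex set in $\R^n$ containing a ball of radius $\epsilon$ centered in the unit ball. The set is explored through separating halfspaces, which may be chosen adversarially at each iteration. The relaxation method needs $O(1/\epsilon^2)$ halfspaces. We prove that for $n\geq64$, every such algorithm can be forced to use
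\[
\big\lfloor c\,(n\epsilon)^{-2}(\epsilon^22^{-S})^{22/n^2}\big\rfloor
\]
halfspaces, where $c>0$ is absolute. In particular, linear convergence requires $\Omega(n^2\log(1/\epsilon))$ bits, even when $n\geq64$ is fixed. We also give an ellipsoid algorithm whose memory can be traded for speed. If $S=\lambda n^2\log_2(1/\epsilon)$ with $\lambda>0$ fixed, and both $n$ and $\log(1/\epsilon)/\log n$ tend to infinity, the best exponent of $1/\epsilon$ lies between $2(1-8\lambda)_+$ and $2(1-4\lambda)_+$. The same bounds hold for the mistakes of deterministic online classifiers on linearly separable data with margin $\epsilon$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $C_1,\dots,C_m$ be closed convex subsets of $\R^n$, let $f:\R^n\to\R$ be convex, and consider
\begin{eqnarray}
 & \min & f(x)\label{eq:main}\\
 & \mbox{s.t.} & x\in C:=\textstyle\bigcap_{j=1}^mC_j.\nonumber
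\end{eqnarray}
When there are many constraints, an algorithm typically learns about $C$ from one violated constraint at a time. It receives a halfspace that contains $C$ but not the current iterate, and revises what it has stored. Following \cite{Pang}, we call this a \emph{feasibility update}. We ask how many updates are needed when the algorithm cannot store many halfspaces.

\subsection{Projection methods and the linear metric inequality}

Suppose that $C$ contains a ball of radius $\epsilon$ centered in the unit ball. The relaxation method \cite{Agmon,MS} stores one vector. With steps of length $\epsilon$, it reaches $C$ after $O(1/\epsilon^2)$ updates, whichever halfspaces it is given. In learning theory this estimate is the mistake bound of the perceptron \cite{Novikoff}. The ellipsoid method \cite{NY,GLS} needs only $O(n^2\log(1/\epsilon))$ updates, but it stores a matrix.

A related estimate holds under the linear metric inequality
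\[
d(x,C)\leq\kappa\max_jd(x,C_j).
\]
There is then a halfspace $H\supset C$ with $d(x,H)\geq d(x,C)/\kappa$, and projecting onto it multiplies $d(x,C)^2$ by at most $1-\kappa^{-2}$. Pang \cite[Theorem 4.8]{Pang} used halfspaces of this depth to show that a generalization of Haugazeau's algorithm solves \eqref{eq:main} at the rate $O(\kappa^2/t)$ when $f$ is smooth and strongly convex. That algorithm keeps two halfspaces, and \cite{Pang} suggests keeping more to speed it up.

The lower bounds in \cite{Pang} leave open how much must be kept. Those in its Section 6 need the dimension to exceed the number of iterations, as do the classical polynomial lower bounds of \cite{NY}. Those in its Section 7 hold in the plane, but concern one algorithm.

\subsection{Algorithms with limited memory}

Woodworth and Srebro \cite{WS} asked for the tradeoff between memory and oracle calls in convex optimization. Marsden, Sharan, Sidford and Valiant \cite{MSSV} showed that optimal memory and optimal query complexity cannot be had together. Stronger tradeoffs appear in \cite{BZJa,CP,MNS}. Related memory bounds for streams of linear data are in \cite{DKS,SSV}.

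The closest result to ours that we know is due to Blanchard \cite{Blanchard}. For the feasibility problem with $\epsilon\geq e^{-n^{o(1)}}$ and $\delta\in[0,1]$, a deterministic algorithm either uses $n^{1+\delta}$ bits or makes
\begin{equation}
n^{-0.01\delta}\,(1/\epsilon)^{2\frac{1-\delta}{1+1.01\delta}-o(1)}\label{eq:blanchard}
\end{equation}
queries. The exponent in \eqref{eq:blanchard} falls to zero as the memory approaches $n^2$, and the restriction on $\epsilon$ excludes fixed dimension. Exponential tradeoffs at high accuracy are the subject of the recent preprint \cite{YB}. Its full text was not available to us, so we make no comparison with its bounds.

In the other direction, Blanchard, Zhang and Jaillet \cite{BZJb} solve the feasibility problem with $O(n\log(1/\epsilon))$ bits and $O(\log(1/\epsilon))^n$ queries when $\epsilon\leq1/\sqrt n$. They assume that a repeated query always receives the same answer. The relaxation and ellipsoid methods need no such assumption, and we do not make it. It can fail when constraints arrive in a stream, or when the next violated constraint in a cyclic order is returned.

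\subsection{Contributions of this paper}

Let $T^*(n,S,\epsilon)$ be the worst case number of updates of the best deterministic algorithm with $S$ bits. Precise definitions are in Section \ref{sec:prelim}.

In Section \ref{sec:alg}, we combine relaxation steps and ellipsoid steps. For each $K\in[1,1/\epsilon]$, the resulting algorithm needs $O(n^2\log(nK)(K\epsilon)^{-2})$ updates and $\frac{n^2}4\log_2K$ bits, plus $O(n^2\log n+n\log(1/\epsilon))$ further bits.

In Sections \ref{sec:shift} and \ref{sec:lower}, we prove our main result. For every $n\geq64$, every $S$ and every $\epsilon\in(0,1)$,
\begin{equation}
T^*(n,S,\epsilon)\geq\Big\lfloor\frac{c}{n^2\epsilon^2}\,(\epsilon^22^{-S})^{22/n^2}\Big\rfloor,\label{eq:headline}
\end{equation}
where $c>0$ is absolute. The bound also holds for the mistakes of a deterministic online classifier, even one whose prediction rule is not linear.

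In Section \ref{sec:tradeoff}, we draw three consequences.
\begin{enumerate}
\item Suppose that $n\to\infty$ and $\log(1/\epsilon)/\log n\to\infty$. With $o(n^2\log(1/\epsilon))$ bits, $\epsilon^{-2+o(1)}$ updates are necessary. So the exponent of the relaxation method is optimal throughout the subquadratic range. For quadratic memory, our upper and lower exponents agree up to a factor of two in $S$.
\item In any fixed dimension $n\geq64$, no algorithm with $\frac{n^2}{12}\log_2(1/\epsilon)$ bits converges faster than polynomially in the worst case. In particular, the assumption on repeated queries in \cite{BZJb} cannot be removed.
\item Suppose that the halfspaces are only known to satisfy $d(x,H)\geq d(x,C)/\kappa$. Then $\kappa^{2-o(1)}$ updates are needed with $o(n^2\log\kappa)$ bits, as $n$ and $\log\kappa/\log n$ tend to infinity.
\end{enumerate}

The proof of \eqref{eq:headline} follows the set of all targets that are compatible with a memory state. We maintain a subspace of which a fixed fraction lies in this set. Shifting the subspace slightly lets us cut off the iterate without losing any of the relevant part of the subspace. The difficulty is to bound what the shift itself loses. Because there are few memory states, a generic subspace always has a direction in which the average loss from two opposite shifts is of second order. This is the source of the exponent $2$.

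Several ingredients have precedents. A random matrix too large to be stored is the basis of \cite{MSSV}. Lemma \ref{lem:spread} is a real analogue of Raz's density increment argument for mixtures of affine subspaces over $\mathbb{F}_2$ \cite{Raz}. Averaging a Fourier transform over projections, as in Lemma \ref{lem:smooth}, is the method of Kaufman \cite{Kaufman}, and is related to Falconer's work on integrals over parallel planes \cite{Falconer}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $B(z,\epsilon)$ for a closed ball. For $W$ positive definite, $\|x\|_W^2=x^TWx$. The volume of the unit ball of $\R^k$ is
\[
V_k=\frac{\pi^{k/2}}{\Gamma(k/2+1)}\leq(2\pi e/k)^{k/2}.
\]

\begin{defn}
(Feasibility updates) An \emph{instance} is a closed convex set $C\subset\R^n$ containing $B(z,\epsilon)$ for some $z$ with $\|z\|\leq1$. A \emph{feasibility update} at $x\notin C$ is any closed halfspace $H\supset C$ with $x\notin H$. It is \emph{$\kappa$-deep} if $d(x,H)\geq d(x,C)/\kappa$.
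\end{defn}

\begin{defn}\label{def:alg}
($S$-bit algorithm) For each $t\geq0$ and $s\in\{0,1\}^S$, an \emph{$S$-bit algorithm} specifies a point $x_{t,s}\in\R^n$ and a map $\psi_{t,s}$ from closed halfspaces to $\{0,1\}^S$. It starts from $s_0=0$, and its iterates are $x_t=x_{t,s_t}$. If $x_t\in C$, it stops. Otherwise it receives a feasibility update $H_t$ at $x_t$ and sets $s_{t+1}=\psi_{t,s_t}(H_t)$.

We let $T^*(n,S,\epsilon)\in\mathbb{N}\cup\{\infty\}$ be the least $T$ such that some $S$-bit algorithm receives at most $T$ updates, for all instances and all choices of updates.
\end{defn}

As in \cite{WS}, the iteration counter and the computation within an iteration are free. An algorithm may depend on the objective $f$ in \eqref{eq:main} in any way.

\begin{defn}
($S$-bit classifier) An \emph{$S$-bit classifier} specifies, for each $t$ and $s$, a function $h_{t,s}$ from unit vectors to $\{-1,1\}$ and an update map $\psi_{t,s}$ with values in $\{0,1\}^S$. It starts from $s_0=0$. In round $t$ it receives a unit vector $a_t$, predicts $h_{t,s_t}(a_t)$, learns the label $y_t\in\{-1,1\}$, and sets $s_{t+1}=\psi_{t,s_t}(a_t,y_t)$. The round is a \emph{mistake} if $h_{t,s_t}(a_t)\neq y_t$.

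The examples have \emph{margin $\epsilon$} if some $z$ with $\|z\|\leq1$ satisfies $y_t\langle a_t,z\rangle\geq\epsilon$ for all $t$. We let $T^{\rm cl}(n,S,\epsilon)$ be the least worst case number of mistakes of an $S$-bit classifier on such examples.
\end{defn}

We use the following three standard results.

\begin{lem}\label{lem:ell}
(Ellipsoid update \cite[Chapter 3]{GLS}) Let $n\geq2$, $\|z-x\|_W\leq1$, $g\neq0$ and $\langle g,z-x\rangle\geq0$. Put $\ell=\|g\|_{W^{-1}}$ and
\begin{equation}
x^+=x+\frac{W^{-1}g}{(n+1)\ell},\qquad W^+=\Big(1-\frac1{n^2}\Big)\Big(W+\frac{2gg^T}{(n-1)\ell^2}\Big).\label{eq:ell}
\end{equation}
Then $\|z-x^+\|_{W^+}\leq1$ and $\det W^+\geq e^{1/(n+1)}\det W$.
\end{lem}

\begin{lem}\label{lem:kolm}
(Kolmogorov's inequality \cite{Kolmogorov}) If $r\geq2$, $F\in C^r(\R)$, and $F$ and $F^{(r)}$ are bounded, then
\[
\|F''\|_\infty\leq\frac\pi2\,\|F\|_\infty^{1-2/r}\|F^{(r)}\|_\infty^{2/r}.
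\]
\end{lem}

\begin{lem}\label{lem:gordon}
(Norm of a Gaussian matrix \cite[Theorem II.13]{DS}) If $A\in\R^{k\times j}$ has independent standard Gaussian entries, then $\E\|A\|\leq\sqrt k+\sqrt j$.
\end{lem}

\section{An ellipsoid algorithm with bounded aspect ratio}\label{sec:alg}

In this section $n\geq2$, $1\leq K\leq1/\epsilon$ and $\delta=1/(16n^2)$. An ellipsoid is cheap to store when its axes have comparable lengths. We therefore use an ellipsoid step only when the ellipsoid is wide in the direction of the cut, and a relaxation step otherwise. We first count the bits needed.

\begin{lem}\label{lem:code}
(Rounding a positive definite matrix) There is a set $\mathcal{W}$ of positive definite matrices with $I\in\mathcal{W}$ and
\[
\log_2|\mathcal{W}|\leq\frac{n^2}4\log_2K+O(n^2\log n+n\log K)
\]
such that, whenever $\frac\delta4I\preceq W'\preceq3nK^2I$, some $W\in\mathcal{W}$ satisfies
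\begin{equation}
(1-2\delta)W'\preceq W\preceq(1-\delta)W'.\label{eq:round}
\end{equation}
\end{lem}

\begin{proof}
Apply Cholesky factorization with diagonal pivoting. After a permutation of the coordinates, $W'=LDL^T$, where $L$ is unit lower triangular, $|L_{ij}|\leq1$, and the diagonal entries of $D$ are nonincreasing and lie in $[\delta/4,3nK^2]$.

Let $\vartheta=\delta/(8n)$. Round the diagonal entries of $D$ down to integer powers of $1+\vartheta$, obtaining $\tilde D=\operatorname{diag}(d_1,\dots,d_n)$. For $i>j$, put $h_{ij}=\vartheta\sqrt{d_i/d_j}\leq\vartheta$. If $X$ is strictly lower triangular, then $\tilde L=L(I+X)$ has entries
\[
\tilde L_{ij}=L_{ij}+X_{ij}+\sum_{j<l<i}L_{il}X_{lj}\qquad(i>j).
\]
Working down each column, we choose $|X_{ij}|\leq h_{ij}$ so that $\tilde L_{ij}\in h_{ij}\mathbb{Z}$. Then $|\tilde L_{ij}|\leq2$.

The matrix $X'=\tilde D^{-1/2}X\tilde D^{1/2}$ has entries of size at most $\vartheta$, so $\|X'\|\leq\delta/8$. Since
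\[
\tilde L\tilde D\tilde L^T=L\tilde D^{1/2}(I+X')(I+X')^T\tilde D^{1/2}L^T,
\]
this matrix lies between $(1-\delta/2)W'$ and $(1+\delta/2)W'$. Hence $W=(1-3\delta/2)\tilde L\tilde D\tilde L^T$ satisfies \eqref{eq:round}.

The permutation and $\tilde D$ take $O(n\log(nK))$ bits. Given them, $\tilde L$ has at most $\prod_{i>j}(5/h_{ij})$ possible values. The numbers $\log_2d_i$ lie in an interval of length $2\log_2K+O(\log n)$, and any point of that interval separates at most $n^2/4$ pairs of them. Therefore
\[
\sum_{i>j}\tfrac12\log_2(d_j/d_i)\leq\frac{n^2}4\log_2K+O(n^2\log n),
\]
which gives the bound on $|\mathcal{W}|$.
\end{proof}

\begin{algorithm}\label{alg:main}
(Relaxation and ellipsoid steps) The state consists of a point $x$ in the unit ball and a matrix $W\in\mathcal{W}$.

01 \textbf{Step 0.} Set $x=0$ and $W=I$.

02 \textbf{Step 1.} Present $x$, and stop if $x\in C$.

03 $\quad$Let $g$ be the inward unit normal of the update, and let $\ell=\|g\|_{W^{-1}}$.

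04 \textbf{Step 2A (if $\ell\leq1/K$).} Set $x^+=x+\epsilon W^{-1}g/\ell^2$ and $W^+=W$.

05 \textbf{Step 2B (if $\ell>1/K$).} Define $x^+$ and $W^+$ by \eqref{eq:ell}.

06 $\quad$Let $W'=(1-\delta)W^++\frac\delta4I$, and choose the new $W\in\mathcal{W}$ to satisfy \eqref{eq:round}.

07 \textbf{Step 3.} Let $x'$ be the projection of $x^+$ onto the unit ball in $\|\cdot\|_{W^+}$.

08 $\quad$Round each coordinate of $x'$ toward zero to a multiple of $\epsilon^2/(64n^4)$.

09 $\quad$Take the result as the new $x$, and go to Step 1.
\end{algorithm}

\begin{thm}\label{thm:upper}
(Convergence of Algorithm \ref{alg:main}) Algorithm \ref{alg:main} stores
\[
\frac{n^2}4\log_2K+O\big(n^2\log n+n\log(1/\epsilon)\big)
\]
bits and receives at most
\[
\big(1+3n^2\ln(3nK^2)\big)\big(1+4(K\epsilon)^{-2}\big)
\]
updates. For $K=1$, it needs only $O(n\log(n/\epsilon))$ bits and at most $4/\epsilon^2$ updates. The same bounds on memory and mistakes are attained by a classifier on examples with margin $\epsilon$.
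\end{thm}

\begin{proof}
Every update satisfies
\begin{equation}
\langle g,z-x\rangle\geq\epsilon,\label{eq:onlyuse}
\end{equation}
and we use nothing else about it. We show by induction that $\|z-x\|_W\leq1$ and $W\preceq3nK^2I$. Both hold initially.

The projection in line 07 does not increase the $W^+$-distance to $z$. In the norm of any matrix $W\preceq3nK^2I$, the rounding in line 08 moves the point by at most
\[
\frac{\sqrt3K\epsilon^2}{64n^3}\leq\min\Big\{\frac\delta2,\frac{(K\epsilon)^2}4\Big\}.
\]

In Step 2A, \eqref{eq:onlyuse} gives
\[
\|z-x^+\|_W^2\leq\|z-x\|_W^2-\epsilon^2/\ell^2\leq\|z-x\|_W^2-(K\epsilon)^2.
\]
As $\|z-x\|_W\leq1$, the distance falls by at least $(K\epsilon)^2/2$ before rounding, and by at least $(K\epsilon)^2/4$ after it. The invariants are preserved, and Step 2A occurs at most $4(K\epsilon)^{-2}$ times in succession.

In Step 2B, we have
\[
W^+\preceq\Big(1-\frac1{n^2}\Big)\Big(3n+\frac2{n-1}\Big)K^2I\preceq3nK^2I.
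\]
So Lemma \ref{lem:code} applies to $W'$, and the new $W$ satisfies $W\preceq3nK^2I$. By Lemma \ref{lem:ell} and $\|z-x'\|\leq2$, we have $\|z-x'\|_{W'}\leq1$. By \eqref{eq:round}, the distance in the new norm is at most $1-\delta/2$, which leaves room for the rounding.

Each Step 2B multiplies $\det W$ by at least
\[
e^{1/(n+1)}(1-\delta)^n(1-2\delta)^n\geq e^{1/(3n)}.
\]
Since $\det W$ starts at $1$ and never exceeds $(3nK^2)^n$, there are at most $3n^2\ln(3nK^2)$ such steps. This bounds the number of updates. The memory bound follows from Lemma \ref{lem:code} and line 08. If $K=1$, only Step 2A occurs and $W=I$ need not be stored.

For classification, predict $1$ if $\langle a,x\rangle>0$ and $-1$ otherwise. Change the state only after a mistake, using $g=ya$. This vector satisfies \eqref{eq:onlyuse}.
\end{proof}

\section{Intersections of a set with shifted subspaces}\label{sec:shift}

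This section contains the analytic part of the lower bound. Fix $n\geq64$ and an integer $r$ with $2\leq r\leq n/32$. Put
\begin{equation}
k=\lfloor n/4\rfloor,\quad p=n-k,\quad\alpha=\frac k2+r+1,\quad\beta=\frac2{k(n-2k-2r-3)}.\label{eq:param}
\end{equation}
Since $k\geq61n/256$ and $n-2k-2r-3\geq25n/64$, we have
\begin{equation}
\frac{p-1}2-\alpha=\frac1{k\beta}\qquad\mbox{and}\qquad0<\beta\leq\frac{22}{n^2}.\label{eq:beta}
\end{equation}

Write points of $\R^n$ as $(\eta,u)\in\R^p\times\R^k$, and let
\[
\Omega=\{(\eta,u):1<\eta_1<2,\ \|\eta\|<2\sqrt n,\ \|u\|<4\sqrt n\}.
\]
A matrix $M\in\R^{k\times p}$ determines the subspace
\[
D_M=\{(\eta,M\eta/\sqrt n):\eta\in\R^p\}.
\]
For a Borel set $G\subset\Omega$, we measure $G\cap D_M$ by
\[
\Psi_G(M)=\operatorname{Prob}\{(\eta,M\eta/\sqrt n)\in G\},
\]
where $\eta$ is standard Gaussian in $\R^p$. This is a Borel function of $M$.

We write $M=[b\,|\,A]$, where $b$ is the first column, and let $\mu$ be the standard Gaussian measure on the matrices $A\in\R^{k\times(p-1)}$. Our aim is to show that for all $A$ outside a small set, $b$ can be shifted in some direction with only a second order loss in $\Psi_G$.

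\begin{lem}\label{lem:spread}
(A well spread part of a measure) Let $\nu$ be a measure of mass at least $\rho>0$ on $\{M:\|M\|\leq3\sqrt n\}$. Suppose that its image under $[b\,|\,A]\mapsto A$ is at most $\mu$. Then there are a probability measure $P\ll\nu$, a matrix $M_0$ and a positive definite $R\in\R^{k\times k}$ with the following properties, where $Y=R(M-M_0)$ and $M$ has law $P$.

(a) The least eigenvalue of $R^2$ is at most $2\rho^{-\beta}$.

(b) $\|Y\|\leq10\sqrt n$ almost surely.

(c) If $Y'$ is an independent copy of $Y$, then for all $\omega\in\R^k$,
\[
\E\exp\big(-\tfrac12\|(Y-Y')^T\omega\|^2\big)\leq4(1+\|\omega\|^2)^{-\alpha}.
\]
\end{lem}

\begin{proof}
For positive semidefinite $Q\in\R^{k\times k}$ and $N\in\R^{k\times p}$, define
\begin{align*}
g_{Q,N}(M)&=\exp\big(-\tfrac12\tr[(M-N)^TQ(M-N)]\big),\\
\Phi(Q,N)&=\det(I+Q)^\alpha\int g_{Q,N}\,d\nu.
\end{align*}
The function $g_{Q,N}$ is a product over the columns of $M$. The first factor is at most $1$. Each other factor has Gaussian integral at most $\det(I+Q)^{-1/2}$. By \eqref{eq:beta},
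\begin{equation}
\Phi(Q,N)\leq\det(I+Q)^{\alpha-(p-1)/2}=\det(I+Q)^{-1/(k\beta)}.\label{eq:Phi}
\end{equation}
Also $\Phi(0,0)\geq\rho$. Fix $(Q,N)$ at which $\Phi$ is at least half of its supremum, and put $R=(I+Q)^{1/2}$. Then \eqref{eq:Phi} gives $\det(I+Q)^{1/k}\leq(2/\rho)^\beta$, which proves (a).

Let $P_0$ be the probability measure proportional to $g_{Q,N}\,\nu$. By the choice of $(Q,N)$, every $Q'\succeq0$ and every $N'$ satisfy
\begin{equation}
\int\frac{g_{Q',N'}}{g_{Q,N}}\,dP_0\leq2\left(\frac{\det(I+Q)}{\det(I+Q')}\right)^\alpha.\label{eq:compare}
\end{equation}
We apply this inequality with two choices of $Q'$.

First, fix $\omega\in\R^k$ and a matrix $M'$, and take $Q'=Q+\omega\omega^T$. The nonnegative quadratic function
\[
M\mapsto\tr[(M-N)^TQ(M-N)]+\|(M-M')^T\omega\|^2
\]
attains its minimum at some $N'$. It is therefore at least $\tr[(M-N')^TQ'(M-N')]$. From \eqref{eq:compare} and the formula for the determinant of a rank one update,
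\begin{equation}
\int\exp\big(-\tfrac12\|(M-M')^T\omega\|^2\big)\,dP_0(M)\leq2(1+\|R^{-1}\omega\|^2)^{-\alpha}.\label{eq:smallball}
\end{equation}

Second, fix a unit vector $v\in\R^k$, and take $N'=N$ and $Q'=Q-\frac12Q^{1/2}vv^TQ^{1/2}$. Then $Q'\succeq0$ and $\det(I+Q')\geq\frac12\det(I+Q)$. So
\[
\int\exp\big(\tfrac14\|(M-N)^TQ^{1/2}v\|^2\big)\,dP_0\leq2^{1+\alpha}.
\]
By Markov's inequality, $\|(M-N)^TQ^{1/2}v\|>2\sqrt n$ with probability at most $2^{1+\alpha}e^{-n}$. Let $v$ range over a $\frac12$-net of the unit sphere with at most $5^k$ points. Since $k\leq n/4$ and $1+\alpha\leq3n/16$, we have $5^k2^{1+\alpha}e^{-n}\leq\frac12$. Thus the event
\[
\mathcal{E}=\{M:\|M\|\leq3\sqrt n,\ \|Q^{1/2}(M-N)\|\leq4\sqrt n\}
\]
has $P_0(\mathcal{E})\geq\frac12$.

Let $P$ be $P_0$ conditioned on $\mathcal{E}$, and choose $M_0\in\mathcal{E}$. For $M\in\mathcal{E}$,
\[
\|Y\|^2\leq\|M-M_0\|^2+\|Q^{1/2}(M-M_0)\|^2\leq36n+64n,
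\]
which is (b). For (c), replace $\omega$ by $R\omega$ in \eqref{eq:smallball}, use $P\leq2P_0$, and integrate over $M'$.
\end{proof}

\begin{lem}\label{lem:smooth}
(Smoothness under shifts) Let $P$ and $R$ be as in Lemma \ref{lem:spread}. For every Borel set $G\subset\Omega$ and every unit vector $w\in\R^k$, the function
\[
F(\theta)=\int\Psi_G([b+\theta w\,|\,A])\,dP([b\,|\,A])
\]
is twice continuously differentiable, and $\|F''\|_\infty\leq13\cdot4^{n/r}\|Rw\|^2$.
\end{lem}

\begin{proof}
For fixed $\eta$, let $q_\eta$ be the law of $Y\eta$ on $\R^k$, and let $\hat q_\eta$ be its characteristic function. Averaging over a standard Gaussian $\eta$ and using Lemma \ref{lem:spread}(c), we get
\[
\E_\eta|\hat q_\eta(\omega)|^2=\E_{Y,Y'}\E_\eta e^{i\omega^T(Y-Y')\eta}\leq4(1+\|\omega\|^2)^{-\alpha}.
\]
Since $\alpha-r=k/2+1$,
\begin{equation}
\E_\eta\int(1+\|\omega\|^2)^r|\hat q_\eta(\omega)|^2\,d\omega\leq4\int(1+\|\omega\|^2)^{-k/2-1}\,d\omega=4V_k.\label{eq:sobolev}
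\end{equation}
So for almost every $\eta$, the measure $q_\eta$ has a density in the Sobolev space $H^r(\R^k)$. We denote the density by $q_\eta$ as well.

If $\|\eta\|<2\sqrt n$, Lemma \ref{lem:spread}(b) shows that $q_\eta$ vanishes outside the ball of radius $20n$. Let $\partial$ denote differentiation in a fixed unit direction, and let $0\leq i\leq r$. The Cauchy--Schwarz inequality, Plancherel's theorem and \eqref{eq:sobolev} give
\begin{align}
\E_\eta\big[1_{\{\|\eta\|<2\sqrt n\}}\|\partial^iq_\eta\|_{L^1}\big]
&\leq\big(V_k(20n)^k\big)^{1/2}\big(4V_k(2\pi)^{-k}\big)^{1/2}\label{eq:L1}\\
&\leq2(20en/k)^{k/2}\leq2^{n+1}.\nonumber
\end{align}
In the last step we used $20en/k\leq256$ and $4k\leq n$.

Let $\chi_\eta(y)=1_G\big(\eta,(M_0\eta+R^{-1}y)/\sqrt n\big)$. Adding $\theta w$ to $b$ adds $\theta\eta_1Rw$ to $Y\eta$, so
\[
F(\theta)=\E_\eta\int\chi_\eta(y)\,q_\eta(y-\theta\eta_1Rw)\,dy.
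\]
Because $G\subset\Omega$, the function $\chi_\eta$ vanishes unless $1<\eta_1<2$ and $\|\eta\|<2\sqrt n$. Translation is continuous in $L^1$, so \eqref{eq:L1} and dominated convergence show that $F\in C^r(\R)$, with
\[
\|F^{(r)}\|_\infty\leq(2\|Rw\|)^r\,2^{n+1}.
\]
Since $0\leq F\leq1$, Lemma \ref{lem:kolm} gives
\[
\|F''\|_\infty\leq2\pi\|Rw\|^2\,4^{(n+1)/r}\leq13\cdot4^{n/r}\|Rw\|^2.\qedhere
\]
\end{proof}

To avoid questions of measurability, we restrict the shifts to a countable set. Fix a countable dense subset $U$ of the unit sphere of $\R^k$. For $\sigma>0$, let $\Lambda_\sigma$ be the countable additive group generated by $\sigma U$.

\begin{defn}\label{def:exc}
(Exceptional matrices) Fix $\sigma,\Delta>0$. A matrix $A$ with $\|A\|\leq2\sqrt n$ is \emph{exceptional for $G$} if there is a $b\in\Lambda_\sigma$ with $\|b\|\leq\sqrt n$ such that, for all $w\in U$,
\begin{equation}
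\tfrac12\Psi_G([b+\sigma w\,|\,A])+\tfrac12\Psi_G([b-\sigma w\,|\,A])<\Psi_G([b\,|\,A])-\Delta.\label{eq:exc}
\end{equation}
\end{defn}

\begin{thm}\label{thm:shift}
(Few matrices are exceptional) Let $\rho\in(0,1]$, $\sigma>0$ and $\Delta=5^{n/r}\sigma^2\rho^{-\beta}$. For every Borel set $G\subset\Omega$, the matrices that are exceptional for $G$ have $\mu$-measure less than $\rho$.
\end{thm}

\begin{proof}
The exceptional matrices form a Borel set $\mathcal{A}$, since $U$ and $\Lambda_\sigma$ are countable. Suppose that $\mu(\mathcal{A})\geq\rho$. For $A\in\mathcal{A}$, let $b(A)$ be the first vector as in Definition \ref{def:exc} in a fixed enumeration of $\Lambda_\sigma$. Let $\nu$ be the image of $\mu|_{\mathcal{A}}$ under $A\mapsto[b(A)\,|\,A]$.

Lemma \ref{lem:spread} applies to $\nu$. By its part (a), some $w\in U$ satisfies $\|Rw\|^2\leq3\rho^{-\beta}$. The function $F$ of Lemma \ref{lem:smooth} then satisfies
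\[
\tfrac12F(\sigma)+\tfrac12F(-\sigma)-F(0)\geq-\frac{\sigma^2}2\|F''\|_\infty\geq-20\cdot4^{n/r}\sigma^2\rho^{-\beta}\geq-\Delta,
\]
where we used $n/r\geq32$. But $P\ll\nu$, so \eqref{eq:exc} holds $P$-almost surely for this $w$. Integrating it gives the opposite strict inequality, a contradiction.
\end{proof}

\section{Lower bounds on the number of feasibility updates}\label{sec:lower}

We keep the parameters \eqref{eq:param}. For $\epsilon\in(0,1)$, put
\begin{equation}
N_r(n,S,\epsilon)=8^{-n/r}(n\epsilon)^{-2}(\epsilon^22^{-S})^\beta.\label{eq:N}
\end{equation}
We treat classifiers first, since an algorithm with feasibility updates gives rise to one.

\begin{thm}\label{thm:class}
(Lower bound for classifiers) Let $n\geq64$, $2\leq r\leq n/32$, and let $T$ be an integer with $1\leq T\leq N_r(n,S,\epsilon)$. For every $S$-bit classifier, there are a point $z$ with $\|z\|\leq1$ and examples $(a_t,y_t)_{t<T}$ such that every round is a mistake and $y_t\langle a_t,z\rangle\geq2\epsilon$ for all $t<T$.

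Moreover, given any map $\hat x:\{0,1\}^S\to\R^n$, these can be chosen so that the final state $s_T$ satisfies $\|z-\hat x(s_T)\|\geq1/20$.
\end{thm}

\begin{proof}
Put
\[
\sigma=80n\epsilon,\qquad\tau=\frac\sigma{2\sqrt n},\qquad\rho=\frac1{4T2^S},\qquad\Delta=5^{n/r}\sigma^2\rho^{-\beta}.
\]
The assumption on $T$ implies $T\leq\epsilon^{-2}$ and $n\epsilon\leq8^{-16}$. Hence $\sigma\leq1$ and $\rho^{-\beta}\leq2(\epsilon^22^{-S})^{-\beta}$. With $\Delta'=\Delta+\sigma^2/n$, we obtain
\begin{equation}
T\Delta'\leq3\cdot80^2\,(5/8)^{n/r}<\frac1{20}.\label{eq:budget}
\end{equation}

\textbf{Step 1: The sets compatible with a state.} Let $G_{t,s}$ be the set of $\zeta\in\Omega$ for which there is a sequence $(a_i,y_i)_{i<t}$ with the following properties:
\begin{itemize}
\item the classifier makes a mistake in every round and ends in state $s$;
\item $y_i\langle a_i,\zeta\rangle>\tau/4$ for all $i<t$.
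\end{itemize}
Each $G_{t,s}$ is a union of open sets, so it is open, whatever the maps defining the classifier. We have $G_{0,0}=\Omega$. If $h_{t,s}(a)\neq y$ and $s'=\psi_{t,s}(a,y)$, then appending $(a,y)$ to a sequence shows that
\begin{equation}
G_{t,s}\cap\{\zeta:y\langle a,\zeta\rangle>\tau/4\}\subset G_{t+1,s'}.\label{eq:append}
\end{equation}

\textbf{Step 2: The choice of $A$.} By Lemma \ref{lem:gordon} and Markov's inequality,
\[
\mu\{\|A\|\leq2\sqrt n\}\geq1-1/\sqrt2>1/4.
\]
There are $T2^S$ pairs $(t,s)$ with $t<T$. By Theorem \ref{thm:shift}, we can fix an $A$ with $\|A\|\leq2\sqrt n$ that is exceptional for none of the corresponding sets $G_{t,s}$.

\textbf{Step 3: Shifting the subspace.} We construct states $s_t$ and vectors $b_t\in\Lambda_\sigma$ such that
\begin{equation}
\Psi_{G_{t,s_t}}([b_t\,|\,A])-\frac{\|b_t\|^2}n\geq\frac1{10}-t\Delta'\qquad(0\leq t\leq T).\label{eq:inv}
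\end{equation}
Take $s_0=0$ and $b_0=0$. A Gaussian $\eta$ has $1<\eta_1<2$ with probability greater than $0.135$. Independently, $\sum_{i>1}\eta_i^2<4n-4$ with probability at least $3/4$. When both hold, $(\eta,[0\,|\,A]\eta/\sqrt n)\in\Omega$. This proves \eqref{eq:inv} for $t=0$.

Suppose that \eqref{eq:inv} holds for some $t<T$. Its right side is positive by \eqref{eq:budget}, so $\|b_t\|\leq\sqrt n$. Write $G=G_{t,s_t}$. Since $A$ is not exceptional for $G$, there is a $w\in U$ for which \eqref{eq:exc} fails at $b=b_t$. Put
\[
M_\theta=[b_t+\theta w\,|\,A],\qquad\phi(\theta)=\Psi_G(M_\theta)-\|b_t+\theta w\|^2/n.
\]
Then
\begin{equation}
\tfrac12\phi(\sigma)+\tfrac12\phi(-\sigma)\geq\phi(0)-\Delta'.\label{eq:avg}
\end{equation}

Let $e_1$ be the first coordinate vector of $\R^n$, and define
\[
v=\big(-[b_t\,|\,A]^Tw/\sqrt n,\ w\big),\qquad v_\pm=v\pm\tau e_1,\qquad a_\pm=v_\pm/\|v_\pm\|.
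\]
We have $1\leq\|v_\pm\|\leq\sqrt{10}+\tau\leq4$. For $\zeta=(\eta,M_\theta\eta/\sqrt n)$,
\begin{equation}
\langle v_\pm,\zeta\rangle=(\theta/\sqrt n\pm\tau)\,\eta_1.\label{eq:inner}
\end{equation}
Write $h=h_{t,s_t}$. We choose a shift $\theta$ and an example $(a,y)$ by the first rule below that applies.
\begin{enumerate}
\item If $h(a_+)=-1$, take $\theta=0$ and $(a,y)=(a_+,1)$.
\item If $h(a_-)=1$, take $\theta=0$ and $(a,y)=(a_-,-1)$.
\item Otherwise $h(a_+)=1$ and $h(a_-)=-1$. Take $\theta\in\{\sigma,-\sigma\}$ with the larger value of $\phi$. If $\theta=\sigma$, take $(a,y)=(a_-,1)$. If $\theta=-\sigma$, take $(a,y)=(a_+,-1)$.
\end{enumerate}
In every case $h(a)\neq y$, and $\phi(\theta)\geq\phi(0)-\Delta'$ by \eqref{eq:avg}. Since $\sigma/\sqrt n=2\tau$, equation \eqref{eq:inner} gives in every case
\[
y\langle a,\zeta\rangle\geq\tau\eta_1/4>\tau/4\qquad\mbox{for all }\zeta\in D_{M_\theta}\cap\Omega.
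\]
Set $s_{t+1}=\psi_{t,s_t}(a,y)$ and $b_{t+1}=b_t+\theta w$. By \eqref{eq:append}, we have $G\cap D_{M_\theta}\subset G_{t+1,s_{t+1}}$. This proves \eqref{eq:inv} for $t+1$.

\textbf{Step 4: The choice of $z$.} By \eqref{eq:inv} and \eqref{eq:budget},
\[
\Psi_{G_{T,s_T}}([b_T\,|\,A])>1/20.
\]
A ball of radius $\sqrt n/4$ in $\R^p$ has Gaussian measure at most
\[
V_p(\sqrt n/4)^p(2\pi)^{-p/2}\leq(e/12)^{p/2}<1/20.
\]
So there is a $\zeta\in G_{T,s_T}$ at distance at least $\sqrt n/4$ from $5\sqrt n\,\hat x(s_T)$.

Let $z=\zeta/(5\sqrt n)$. Then $\|z\|\leq1$ and $\|z-\hat x(s_T)\|\geq1/20$. The definition of $G_{T,s_T}$ supplies $T$ examples on which the classifier always errs and ends in state $s_T$. They satisfy $y_t\langle a_t,z\rangle>\tau/(20\sqrt n)=2\epsilon$.
\end{proof}

\begin{rem}
(Two sequences of examples) The examples in Step 3 follow a moving subspace, and they need not be consistent with any single target. The examples in Step 4 may be different ones. They are consistent with one target and lead to the same memory state. The bound on the memory is used only in Step 2.
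\end{rem}

\begin{thm}\label{thm:feas}
(Lower bound for feasibility updates) Let $n\geq64$, $2\leq r\leq n/32$, and let $T$ be an integer with $1\leq T\leq N_r(n,S,\epsilon)$. For every $S$-bit algorithm, there are an instance $C=B(z,\epsilon)$ and feasibility updates $H_0,\dots,H_{T-1}$ such that
\[
d(x_t,H_t)\geq\epsilon\max\{1,\|x_t-z\|/3\}\quad\mbox{for all }t<T,
\]
and $\|x_T-z\|\geq1/20$.
\end{thm}

\begin{proof}
We build a classifier with the same states. In round $t$ and state $s$, let $x=x_{t,s}$. Predict $1$ if $\langle a,x\rangle>0$ and $-1$ otherwise. On learning $y$, update the state as the algorithm would on receiving
\[
H=\begin{cases}
\{x':y\langle a,x'\rangle\geq\epsilon\} & \mbox{if }\|x\|\leq2,\\
\{x':\langle x/\|x\|,x'\rangle\leq1+\epsilon\} & \mbox{if }\|x\|>2.
\end{cases}
\]
Apply Theorem \ref{thm:class} with $\hat x(s)=x_{T,s}$. Along the resulting sequence, each halfspace contains $B(z,\epsilon)$.

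If $\|x\|\leq2$, the mistake gives $y\langle a,x\rangle\leq0$. So $d(x,H)\geq\epsilon$, while $\|x-z\|\leq3$. If $\|x\|>2$, then $\epsilon\leq1/4$ gives
\[
d(x,H)=\|x\|-1-\epsilon\geq(\|x\|+1)/4,
\]
which again implies the stated bound.
\end{proof}

\section{The tradeoff between memory and convergence rate}\label{sec:tradeoff}

\subsection{The dependence on the accuracy}

We now combine the upper and lower bounds.

\begin{thm}\label{thm:tradeoff}
(Memory--query tradeoff) There are absolute constants $c,c_1>0$ such that the following statements hold for $T=T^*(n,S,\epsilon)$ and for $T=T^{\rm cl}(n,S,\epsilon)$.

(a) For all $n\geq64$, $S\geq0$ and $\epsilon\in(0,1)$,
\[
T\geq\big\lfloor c\,(n\epsilon)^{-2}(\epsilon^22^{-S})^{22/n^2}\big\rfloor.
\]

(b) Fix $n\geq64$. If $S\leq\frac{n^2}{12}\log_2(1/\epsilon)$, then $T\geq\epsilon^{-1/7}$ for all small enough $\epsilon$. On the other hand, $T=O(n^2\log(n/\epsilon))$ if
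\[
S\geq\Big(\frac{n^2}4+c_1n\Big)\log_2\frac1\epsilon+c_1n^2\log n.
\]

(c) Suppose that $n\to\infty$, $\log(1/\epsilon)/\log n\to\infty$, $S\geq c_1n\log(n/\epsilon)$, and
\[
\frac S{n^2\log_2(1/\epsilon)}\to\lambda\in[0,\infty).
\]
Then
\[
2(1-8\lambda)_+-o(1)\leq\frac{\log T}{\log(1/\epsilon)}\leq2(1-4\lambda)_++o(1).
\]
In particular, $T=\epsilon^{-2+o(1)}$ when $\lambda=0$.
\end{thm}

\begin{proof}
Theorems \ref{thm:class} and \ref{thm:feas} give $T\geq\lfloor N_r(n,S,\epsilon)\rfloor$.

For (a), take $r=\lfloor n/32\rfloor$, so that $n/r\leq48$. By \eqref{eq:beta}, we may take $c=8^{-48}$.

The first claim of (b) follows from (a), because $2-22/12-44/n^2>1/7$. The second is Theorem \ref{thm:upper} with $K=1/\epsilon$.

For the lower bound in (c), take $r=\lceil n/\ln n\rceil$, which is admissible for large $n$. Then $8^{-n/r}\geq n^{-3}$ and $\beta=(16+o(1))/n^2$. Hence
\[
N_r(n,S,\epsilon)=\epsilon^{-2+16\lambda+o(1)}.
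\]
If $\lambda\geq1/8$, we use $T\geq1$ instead.

For the upper bound with $\lambda=0$, use $K=1$ in Theorem \ref{thm:upper}. If $\lambda>0$, take $0<\lambda'<\lambda$ and $K=\epsilon^{-\min\{1,4\lambda'\}}$. The algorithm eventually fits in $S$ bits, and it gives $T\leq\epsilon^{-2(1-4\lambda')_+-o(1)}$. Now let $\lambda'$ increase to $\lambda$.
\end{proof}

\subsection{The dependence on the linear metric inequality}

Suppose that $d(0,C)\leq1$ and all updates are $\kappa$-deep. Projecting onto each halfspace in turn, starting from $0$, gives a point within $1/25$ of $C$ after $O(\kappa^2)$ updates. The next result shows how much memory it takes to do substantially better.

\begin{cor}\label{cor:kappa}
(Lower bound for deep updates) Let $n\geq64$, $\kappa>3$, and let $T$ be an integer with
\[
1\leq T\leq\frac c9\Big(\frac\kappa n\Big)^2(\kappa^{-2}2^{-S})^{22/n^2},
\]
where $c=8^{-48}$. For every $S$-bit algorithm, there are a ball $C$ with $d(0,C)\leq1$ and a run of $T$ updates, all $\kappa$-deep, after which $d(x_T,C)\geq1/25$.
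\end{cor}

\begin{proof}
Apply Theorem \ref{thm:feas} with $\epsilon=3/\kappa$ and $r=\lfloor n/32\rfloor$. The updates satisfy
\[
d(x_t,H_t)\geq\|x_t-z\|/\kappa\geq d(x_t,C)/\kappa.
\]
The assumption $T\geq1$ forces $\epsilon\leq1/100$, so $d(x_T,C)\geq1/20-\epsilon\geq1/25$.
\end{proof}

The corollary applies to \eqref{eq:main} for any fixed objective, including $f(x)=\frac12\|x\|^2$, because $x_T$ is far from every feasible point. So when only the depth of the halfspaces is guaranteed, no deterministic rule for storing or aggregating them within $o(n^2\log\kappa)$ bits can lower the exponent of $\kappa$ in \cite[Theorem 4.8]{Pang}, as $n$ and $\log\kappa/\log n$ tend to infinity.

\begin{rem}
(Limits of the lower bounds) Our bounds do not cover algorithms with private randomness. They also do not cover oracles whose answer is a fixed function of the query, such as the farthest constraint of a fixed family with fixed tie breaking. For such oracles, \cite{BZJb} shows that Theorem \ref{thm:tradeoff}(b) fails in large fixed dimension. The factor $n^{-2}$ makes \eqref{eq:headline} uninformative for $\epsilon\geq1/n$, where \eqref{eq:blanchard} can be stronger. Finally, Theorem \ref{thm:tradeoff}(c) places the memory at which the exponent vanishes between $\frac18n^2\log_2(1/\epsilon)$ and $\frac14n^2\log_2(1/\epsilon)$ bits. We do not know the exact constant.
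\end{rem}

\end{document}
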